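# Error Estimates for a Semi-Lagrangian Scheme for Infinite Horizon Stochastic Control with Running Maximum Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the error of the semi-Lagrangian scheme of Kröner, Picarelli and Zidani for infinite horizon stochastic control with running maximum cost. The dynamics are Lipschitz and possibly degenerate, the cost is bounded and Lipschitz, and the discount factor $\lambda>0$ is arbitrary. Where the running maximum variable is positive, the semi-discrete scheme converges locally uniformly with every order below $4/9$ in the time step, and with every order below $1/2$ if the noise is one-dimensional. Without this positivity, the orders are multiplied by $\min\{1,\lambda/\Lambda_0\}$, where $\Lambda_0$ is a one-sided Lipschitz constant of the dynamics. For one-dimensional noise, the resulting threshold is optimal in the worst case. The fully discrete scheme is also treated.

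## 1. Introduction

This paper concerns the approximation of the value function

$$
\vartheta(x,y)=\inf_{u\in\mathcal U}\mathbb E\Big[y\vee\sup_{s\ge0}e^{-\lambda s}g(X^u_x(s))\Big],\tag{1.1}
$$

where $dX^u_x=b(X^u_x,u)\,ds+\sigma(X^u_x,u)\,dB$ and $X^u_x(0)=x\in\mathbb R^d$. Here $B$ is a $p$-dimensional Brownian motion, $\lambda>0$, and $\mathcal U$ consists of the progressively measurable processes with values in a compact set $U\subset\mathbb R^m$. The variable $y$ records the running maximum, and $\vartheta(x,g(x))$ is the optimal expected maximum of the discounted cost.

Problems of this kind on a finite horizon were studied in [1, 4, 5]. The infinite horizon problem was treated by Kröner, Picarelli and Zidani [13]. They characterized $\vartheta$ by a Hamilton–Jacobi–Bellman equation with mixed boundary conditions. Using the method of [3], they proved convergence of monotone schemes, and in particular of a semi-Lagrangian (SL) scheme of the type introduced in [7]. They left the rate of convergence open.

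For degenerate problems with Lipschitz data, the best two-sided order for SL schemes that we know of in the literature is $1/4$ in the time step $h$. See [2, 10] for integral costs and [5] for a maximum cost on a finite horizon. The same order is obtained for piecewise constant controls in [12]. Picarelli and Reisinger [16] improve one side of the estimate by using more quadrature points. For Dirichlet problems, Xu and Yue [18] obtain the one-sided orders $1/4$ and $1/10$. Their order $1/2$ for oblique boundary conditions [17] requires a smooth domain and a classical solution.

Here we prove a two-sided estimate for the SL scheme of [13], under the assumptions of that paper. For $y>0$, the error in time is $O(h^\alpha)$ for all $\alpha<4/9$, and for all $\alpha<1/2$ when $p=1$. A small discount factor lowers the order, as it does for integral costs [8], but only near $\{y\le0\}$. Examples show that the exponent $1/2$ and the loss due to the discount cannot be improved. For $p\ge2$ a gap remains between $4/9$ and $1/2$.

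The proof starts from Krylov's shaking of the coefficients [14]. A Lipschitz function mollified at scale $\varepsilon$ has fourth derivatives of size $\varepsilon^{-3}$, and balancing $h\varepsilon^{-3}$ with $\varepsilon$ gives the order $1/4$. We show that, on average along an optimal trajectory, the fourth derivatives in the diffusion directions are at most $\varepsilon^{-5/4}$ up to logarithms, or $\varepsilon^{-1}$ if $p=1$.

The first stage of that estimate is a discrete relative of the Hessian bounds of the nonlinear adjoint method [11, 6]. The later stages use convex functions of matrices, in the spirit of Tanaka's formula, together with a moving frame. A penalization argument then converts the averaged bound into an error estimate.

Section 2 states the assumptions and the main result. Section 3 interprets the schemes as control problems. The derivative estimate is proved in Section 4 and the error bound in Section 5. Section 6 contains the lower bounds.

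## 2. Formulation of the problem

Matrices and tensors carry the Euclidean norm. We use the assumptions of [13].

**(H1)** The functions $b$ and $\sigma$ are continuous, and
$$|b(x,u)-b(x',u)|+|\sigma(x,u)-\sigma(x',u)|\le C_0|x-x'|.$$

**(H2)** The function $g$ is $L_g$-Lipschitz and $|g|\le M_g$, with $M_g>0$.

After enlarging $C_0$, we also have $|b|+|\sigma|\le C_0(1+|x|)$. Let $\Lambda_0\ge0$ be any constant such that, for all $x,x',u$,

$$
(x-x')\cdot(b(x,u)-b(x',u))+\tfrac12|\sigma(x,u)-\sigma(x',u)|^2\le\Lambda_0|x-x'|^2.\tag{2.1}
$$

One can always take $\Lambda_0=C_0+C_0^2/2$. Put $\overline D=\{(x,y):g(x)\le y\le M_g\}$.

Let $\xi$ be uniformly distributed on $\{\pm\sqrt p\,e_1,\dots,\pm\sqrt p\,e_p\}$, and let $\beta=1-\lambda h\ge1/2$. The semi-discrete scheme is

$$
V^h(x,y)=\begin{cases}
y,&y\ge M_g,\\
\beta\min\limits_{u\in U}\mathbb E\,V^h\big(x+hb(x,u)+\sqrt h\,\sigma(x,u)\xi,\ y/\beta\big),&g(x)\le y<M_g,\\
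V^h(x,g(x)),&y<g(x).
\end{cases}\tag{2.2}
$$

For the fully discrete scheme, take a Cartesian grid with steps $\rho=(\Delta x,\Delta y)$ and $M_g\in\Delta y\,\mathbb N$. The function $V^{h,\rho}$ satisfies (2.2) at the nodes and is extended by multilinear or $P_1$ interpolation. As in [13, (5.3)–(5.4)], the argument $g(x)$ in the last line is replaced by $g_\rho(x)=\Delta y\lceil g(x)/\Delta y\rceil$. The truncation at $2M_g$ used in [13] is inactive because $\beta\ge1/2$. By contraction, each scheme has a unique solution that is bounded on $\overline D$.

We use the following pointwise consequence of [13, Theorem 5.8], only to identify a limit.

**Proposition 2.1** ([13]). *Under (H1)–(H2), $V^h(x,y)\to\vartheta(x,y)$ as $h\to0$, for every $(x,y)\in\overline D$.*

Set $\alpha_1=1/2$, and $\alpha_p=4/9$ for $p\ge2$.

**Theorem 2.2.** *Assume (H1)–(H2) and let $\lambda>0$. Let $0<\alpha<\alpha_p$, and let $\gamma\in(0,1]$ satisfy $\gamma\Lambda_0<\lambda$. There are $C,h_0>0$, depending only on $d,p,\lambda,\alpha,\gamma,C_0,\Lambda_0,L_g,M_g$, such that for $h\le h_0$ and $|\Delta x|^2\le h$,*

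$$
|V^{h,\rho}(x,y)-\vartheta(x,y)|\le C(1+|x|)\,\mathcal E\,(y\vee\mathcal E^\gamma)^{1-1/\gamma}\tag{2.3}
$$

*at every node of $\overline D$, where*

$$
\mathcal E=h^\alpha+\frac{|\Delta x|}{\sqrt h}+\min\Big\{\frac{\Delta y}{\sqrt h},\sqrt{\Delta y}\Big\}.
$$

*The same bound holds for $V^h$ on all of $\overline D$, with $\mathcal E=h^\alpha$.*

**Remark 2.3.** The right side of (2.3) never exceeds $C(1+|x|)\mathcal E^\gamma$. For bounded $x$ it is $O(\mathcal E)$ when $y$ stays above a positive constant, whatever $\lambda$ is. If $\lambda>\Lambda_0$, the choice $\gamma=1$ gives $O(\mathcal E)$ for all $y$.

With $\Delta y\sim|\Delta x|$ and $h=|\Delta x|^{2/(1+2\alpha)}$, one has $\mathcal E\sim|\Delta x|^{2\alpha/(1+2\alpha)}$. This exponent can be any positive number below $8/17$, or below $1/2$ if $p=1$. Moreover, convergence does not require the condition $\Delta y^2/h\to0$ of [13, Corollary 5.10].

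From now on, time steps are small enough and $C$ may change from line to line. We write

$$
\Lambda=\lambda/\gamma>\Lambda_0,\qquad \omega(y)=(M_g/y)^{1/\gamma-1}\quad(y>0).
$$

## 3. Discrete dynamic programming

Let $(\xi_n)_{n\ge1}$ be copies of $\xi$ adapted to a filtration $(\mathcal F_n)$, with $\xi_{n+1}$ independent of $\mathcal F_n$. The filtration may carry additional randomness. We write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$. A control is an adapted $U$-valued sequence $(u_n)$, and it defines the chain

$$
X_{n+1}=X_n+hb(X_n,u_n)+\sqrt h\,\sigma(X_n,u_n)\xi_{n+1},\qquad X_0=x.\tag{3.1}
$$

As in [15], we regard interpolation as random rounding to a vertex of the cell. This rounding preserves the mean. The fully discrete chain is therefore

$$
\begin{aligned}
\hat X_{n+1}&=\hat X_n+hb(\hat X_n,u_n)+\sqrt h\,\sigma(\hat X_n,u_n)\xi_{n+1}+\chi_{n+1},\\
\hat y_{n+1}&=(\hat y_n/\beta+\chi'_{n+1})\vee g_\rho(\hat X_{n+1}).
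\end{aligned}\tag{3.2}
$$

The rounding errors $\chi_{n+1},\chi'_{n+1}$ are centered given $\mathcal F_n$ and $\xi_{n+1}$. When $\hat y_n\ge M_g$ we set $\chi'_{n+1}=0$. Otherwise $\hat y_n$ is a grid value and $|\hat y_n/\beta-\hat y_n|\le Ch$. Thus

$$
|\chi_{n+1}|\le|\Delta x|,\qquad \mathbb E_n|\chi'_{n+1}|^2\le C\min\{\Delta y^2,h\Delta y\}.\tag{3.3}
$$

**Lemma 3.1.** *For all $(x,y)$,*
$$V^h(x,y)=\inf_u\mathbb E\big[y\vee\sup_n\beta^ng(X_n)\big].$$
*If (3.2) starts at a node $(x,y)\in\overline D$, then $V^{h,\rho}(x,y)=\inf_u\lim_n\mathbb E[\beta^n\hat y_n]$.*

*Proof.* By the scheme, $\beta^nV^{h,\rho}(\hat X_n,\hat y_n)$ is a submartingale for every control, and a martingale for a minimizing feedback. It differs from $\beta^n\hat y_n$ by $O(\beta^n)$. This proves the second formula.

For the first, argue in the same way with $y_0=y\vee g(x)$ and $y_{n+1}=(y_n/\beta)\vee g(X_{n+1})$. In this case $\beta^ny_n=y\vee\max_{j\le n}\beta^jg(X_j)$. ∎

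**Lemma 3.2.** *Let $X$ and $\hat X$ start at $x$ and $\hat x$ and use the same control and the same $\xi_n$. Suppose that the $\chi_n$ are centered as above and $|\chi_n|\le r$, where $r\ge0$. If $y>0$ and $0\le a_n\le e^{-\lambda nh}$, then*

$$
\mathbb E\Big|y\vee\sup_na_ng(X_n)-y\vee\sup_na_ng(\hat X_n)\Big|\le C\omega(y)\big(|x-\hat x|+r/\sqrt h\big).
$$

*Proof.* Put $Z_n=X_n-\hat X_n$. By (2.1),
$$\mathbb E_n|Z_{n+1}|^2\le(1+2\Lambda_0h+C_0^2h^2)|Z_n|^2+r^2\le e^{2\Lambda h}|Z_n|^2+r^2.$$
Hence $S_n=e^{-2\Lambda nh}|Z_n|^2+r^2\sum_{j>n}e^{-2\Lambda jh}$ is a nonnegative supermartingale. Integrating the inequality $\mathbb P(\sup_n S_n>t^2)\le1\wedge (S_0/t^2)$ gives
$$\mathbb E\sup_ne^{-\Lambda nh}|Z_n|\le2\sqrt{S_0}\le C(|x-\hat x|+r/\sqrt h).$$
Only indices with $e^{-\lambda nh}M_g>y$ affect the two costs. For these indices, $a_n\le\omega(y)e^{-\Lambda nh}$. The Lipschitz continuity of $g$ concludes the proof. ∎

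## 4. Derivative estimates along trajectories

Fix $\alpha\in(0,\alpha_p)$ and $K\ge1$. In this section constants depend only on $d,p,\alpha,K$. For small $k>0$, put

$$
\varepsilon=k^\alpha,\qquad\eta=\sqrt k/\varepsilon,\qquad\ell=\log(1/k).
$$

Note that $\eta$ is a positive power of $k$. Let $\pi\in(0,1)$ satisfy $(1-\pi)^{-1}\le K/k$. For a random sequence $(a_n)$, write $\mathbf m(a_n)=\mathbb E\sum_{n\ge0}\pi^na_n$. Then

$$
\mathbf m(1)\le K(\eta\varepsilon)^{-2},\qquad|\mathbf m(a_{n+1}-a_n)|\le2\sup_n\|a_n\|_\infty.\tag{4.1}
$$

Consider a pair $Z=(Z_n,Z_n')$ of sequences in a Euclidean space, with $Z_n$ measurable for $\mathcal F_n$ and $Z_n'$ measurable for $\mathcal F_{n+1}$. Set

$$
\|Z\|_*=\sup_n\big(\|Z_n\|_\infty+\|Z_n'\|_\infty\big)+\mathbf m\big(|\mathbb E_nZ_n'-Z_n|+|Z_{n+1}-Z_n'|\big).
$$

In the application, $Z_n\to Z_n'$ is the move of the state, and $Z_n'\to Z_{n+1}$ is the update of the maximum.

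Let $\mathbb B_r$ be the closed ball of radius $r$ centered at $0$. Fix a smooth probability density $\psi$ supported in $\mathbb B_1$, and let $\psi_j$ be its $j$-fold convolution. For a function $W$, write $W^j=W*\psi_j$. We make the following assumptions.

**(H3.a)** $W_n:\mathbb R^d\to\mathbb R$ is an $\mathcal F_n$-measurable, $K$-Lipschitz random function.

**(H3.b)** $\zeta_n$ is an $\mathcal F_{n+1}$-measurable vector. Given $\mathcal F_n$, each of the $2p$ outcomes $c_n\pm\eta v_{n,l}$, $1\le l\le p$, has probability $1/(2p\theta_n)$, and otherwise $\zeta_n=0$. Here $\theta_n\in\{1,2\}$, $c_n$ and $v_{n,l}$ are $\mathcal F_n$-measurable, with $|c_n|\le K\eta^2\varepsilon$ and $|v_{n,l}|\le K$.

**(H3.c)** For $i,j\in\{1,2,3\}$ and $z\in\mathbb B_{8-j}$,
$$\big\|\big(D^iW_n^j(z),\,D^iW_n^j(z+\zeta_n)\big)\big\|_*\le K.$$

**Proposition 4.1.** *Assume (H3). Let $a=2$ if $p=1$, and $a=7/4$ otherwise. Put*
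$$
\Xi_n=\sum_{l=1}^p\sup_{\mathbb B_1}\Big(|\partial^4_{v_{n,l}}W_n^4|+\varepsilon|\partial_{v_{n,l}}D^2W_n^4|\Big).
$$
*Then $\mathbf m(\Xi_n)\le C\ell^3\eta^{-2}\varepsilon^{a-2}$.*

### 4.1. Three lemmas

For a convex $C^1$ function $f$, write
$$\mathcal B_f(Z',Z)=f(Z')-f(Z)-Df(Z)\cdot(Z'-Z)\ge0.$$

**Lemma 4.2.** *If $|Df|\le L$ on the ball of radius $\|Z\|_*$, then $\mathbf m(\mathcal B_f(Z_n',Z_n))\le3L\|Z\|_*$.*

*Proof.* We may assume $f(0)=0$. We have
$$\mathbb E_n\mathcal B_f(Z_n',Z_n)\le\mathbb E_n[f(Z_{n+1})-f(Z_n)]+L\,\mathbb E_n|Z_{n+1}-Z_n'|+L|\mathbb E_nZ_n'-Z_n|.$$
Apply $\mathbf m$ and use (4.1). ∎

For $\delta\in[\varepsilon^2,1]$, define $\varphi_\delta$ by $\varphi_\delta(0)=\varphi_\delta'(0)=0$ and $\varphi_\delta''(s)=(\delta+|s|)^{-1}$. For symmetric matrices $H$, put

$$
f_\delta(H)=\operatorname{Tr}\varphi_\delta(H),\qquad\mathcal B_\delta=\mathcal B_{f_\delta},\qquad N_\delta(H)=\delta I+(H^2)^{1/2}.
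$$

The function $f_\delta$ is convex and $C^1$, with gradient $\varphi_\delta'(H)$. In particular, $|Df_\delta(H)|\le C\ell$ whenever $|H|\le C\ell$. We write $H[z,z]=z\cdot Hz$, and use the same notation for tensors.

**Lemma 4.3.** *Let $\mathcal B=\mathcal B_\delta(H',H)$, $N=N_\delta(H)$ and $N'=N_\delta(H')$. Then*

$$
N'\le2N+4\mathcal BI,\qquad N\le2N'+4\mathcal BI,\tag{4.2}
$$

$$
|(H'-H)[z,z]|^2\le8\mathcal B\,(N[z,z]+\mathcal B)\qquad(|z|\le1).\tag{4.3}
$$

*Proof.* Let $(s_i',o_i')$ and $(s_j,o_j)$ be the eigenvalues and orthonormal eigenvectors of $H'$ and $H$, and put $c_{ij}=o_i'\cdot o_j$. We expand the traces as in the proof of Klein's inequality [9]:

$$
\mathcal B=\sum_{i,j}\big[\varphi_\delta(s_i')-\varphi_\delta(s_j)-\varphi_\delta'(s_j)(s_i'-s_j)\big]c_{ij}^2\ge\frac12\sum_{i,j}\frac{(s_i'-s_j)^2c_{ij}^2}{\delta+|s_i'|+|s_j|}.
$$

It follows that
$$|N'^{1/2}-N^{1/2}|^2=\sum_{i,j}\Big(\sqrt{\delta+|s_i'|}-\sqrt{\delta+|s_j|}\Big)^2c_{ij}^2\le2\mathcal B,$$
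which gives (4.2). Next,
$$(H'-H)[z,z]=\sum_{i,j}(s_i'-s_j)c_{ij}(z\cdot o_i')(z\cdot o_j).$$
By Cauchy–Schwarz, the square of this sum is at most $2\mathcal B(N'+N)[z,z]$. Together with (4.2), this gives (4.3). ∎

The last lemma recovers derivatives from the differences
$$\nabla^1_vf=f(\cdot+\eta v)-f(\cdot-\eta v),\qquad\nabla_v^2f=f(\cdot+\eta v)+f(\cdot-\eta v)-2f.$$

**Lemma 4.4.** *Let $f$ be smooth and bounded, $|v|\le K$, $|c|\le1/2$ and $r\in\{1,2\}$. Then, for every $R>0$,*

$$
\sup_{\mathbb B_R}|\partial_v^r(f*\psi)|\le C\eta^{-r}\int_{\mathbb B_{R+2}}|\nabla^r_vf(z+c)|\,dz+C\varepsilon^2\|f\|_\infty.
$$

*Proof.* We have $\nabla_v^1=2\eta M_1\partial_v$ and $\nabla_v^2=\eta^2M_2\partial_v^2$, where each $M_r$ is convolution with a probability measure on the segment $[-\eta v,\eta v]$. Fix an integer $q=q(\alpha)$ such that $\eta^q\le\varepsilon^2$. The identity $I=M_r\sum_{i<q}(I-M_r)^i+(I-M_r)^q$ gives

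$$
\partial_v^r(f*\psi)=\Big(\sum_{i<q}(I-M_r)^i\psi\Big)*M_r\partial_v^rf+\big((I-M_r)^q\partial_v^r\psi\big)*f.
$$

For small $k$, both kernels are supported in $\mathbb B_{3/2}$. The first is bounded by $C$ and the second by $C\eta^q$. ∎

### 4.2. Proof of Proposition 4.1

It suffices to find $C_1$ such that, for every $\delta\in[\varepsilon,1]$,

$$
\mathbf m\big(\mathbf 1_{\{\Xi_n>C_1\delta^a\}}\big)\le C\ell^2(\eta\delta)^{-2}.\tag{4.4}
$$

Indeed, $\Xi_n\le C$ by (H3.a). Summing over the $O(\ell)$ values $\delta=2^j\varepsilon\le1$, and using (4.1) and $a\le2$, gives
$$\mathbf m(\Xi_n)\le C\varepsilon^a\mathbf m(1)+C\ell^2\eta^{-2}\sum_\delta\delta^{a-2}\le C\ell^3\eta^{-2}\varepsilon^{a-2}.$$

Fix $\delta$. Put $A_n=D^2W_n^2$ and $T_n=D^3W_n^3$. A prime denotes translation of the argument by $\zeta_n$, and $\langle\cdot\rangle$ denotes the average over $\mathbb B_5$.

*Step 1: a moving frame.* Set $\tau(0)=0$ and $d_{n+1}=\langle\mathcal B_\delta(A_{n+1},A_{\tau(n)})\rangle$. Let $\tau(n+1)=n+1$ if $d_{n+1}>\delta$, and $\tau(n+1)=\tau(n)$ otherwise. Define

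$$
\bar d_n=\langle\mathcal B_\delta(A_n,A_{\tau(n)})\rangle\in[0,\delta],\qquad J_n=d_{n+1}\mathbf 1_{\{d_{n+1}>\delta\}}=d_{n+1}-\bar d_{n+1}.
$$

By the definition of $\mathcal B_\delta$,

$$
J_n=\langle f_\delta(A_{n+1})-f_\delta(A_n)\rangle-(\bar d_{n+1}-\bar d_n)-\langle Df_\delta(A_{\tau(n)})\cdot(A_{n+1}-A_n)\rangle.
$$

The first two terms are controlled by (4.1). In the last, $Df_\delta(A_{\tau(n)})$ is $\mathcal F_n$-measurable and bounded by $C\ell$, so (H3.c) applies. Hence

$$
\mathbf m(J_n)\le C\ell.\tag{4.5}
$$

Put $\bar N_n=\langle N_\delta(A_n)\rangle\ge\delta I$ and $Q_n=\delta^{1/2}\bar N_{\tau(n)}^{-1/2}$, so that $0<Q_n\le I$. Averaging (4.2) and using $\bar d_n\le\delta$ gives

$$
\tfrac16\bar N_{\tau(n)}\le\bar N_n\le6\bar N_{\tau(n)}.\tag{4.6}
$$

*Step 2: third derivatives in the frame.* For $1\le i\le d$, consider the symmetric matrices

$$
F_{n,i}=T_n[Q_n\cdot,Q_n\cdot,Q_ne_i],\qquad F_{n,i}'=T_n'[Q_n\cdot,Q_n\cdot,Q_ne_i].
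$$

We claim that

$$
\|(F_{n,i}(z),F'_{n,i}(z))\|_*\le C\ell\qquad(z\in\mathbb B_3).\tag{4.7}
$$

Since $Q_n$ is $\mathcal F_n$-measurable and $Q_n\le I$, (H3.c) controls every contribution except the changes of frame.

To control those, note that $T_{n+1}=A_{n+1}*D\psi$ and $|H[z,z]|\le N_\delta(H)[z,z]$. For any symmetric $Q$ with $0\le Q\le I$, it follows that
$$|T_{n+1}[Q\cdot,Q\cdot,Q\cdot]|\le C|Q\bar N_{n+1}Q|\quad\text{on }\mathbb B_3.$$
Suppose that $\tau(n+1)=n+1$, so that $J_n=d_{n+1}>\delta$. For $Q=Q_{n+1}$, the right side is at most $C\delta\le CJ_n$. For $Q=Q_n$, it is at most $C(\delta+d_{n+1})\le CJ_n$ by (4.2). Thus, in all cases,
$$|F_{n+1,i}-F_{n,i}'|\le C|T_{n+1}-T_n'|+CJ_n,$$
and (4.5) proves (4.7).

*Step 3: good steps.* Define

$$
\begin{aligned}
\Gamma_n={}&\mathbb E_n\Big[\int_{\mathbb B_7}|(DW_n^1)'-DW_n^1|^2+\langle\mathcal B_\delta(A_n',A_n)\rangle+\sum_i\int_{\mathbb B_3}\mathcal B_{\delta^{3/2}}(F_{n,i}',F_{n,i})\Big]\\
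&+\int_{\mathbb B_3}\big|\mathbb E_n(D^2W_n^3)'-D^2W_n^3\big|.
\end{aligned}
$$

Apply Lemma 4.2 at each point $z$, with the functions $|\cdot|^2$, $f_\delta$ and $f_{\delta^{3/2}}$. By (H3.c) and (4.7), we get $\mathbf m(\Gamma_n)\le C\ell^2$. By Markov's inequality, (4.4) will follow from the implication

$$
\Gamma_n\le\eta^2\delta^2\quad\Longrightarrow\quad\Xi_n\le C_1\delta^a.\tag{4.8}
$$

*Step 4: proof of (4.8).* Assume $\Gamma_n\le\eta^2\delta^2$, drop the index $n$, and let $v$ be one of the $v_l$. Each outcome $\zeta=c\pm\eta v$ has conditional probability at least $1/(4p)$. For both outcomes, the bracket in the definition of $\Gamma_n$ is therefore at most $4p\eta^2\delta^2$. Subtracting the increments of a function $f$ for the two outcomes gives $\nabla_v^1f(\cdot+c)$. We use this three times.

First, Lemma 4.4 with $f=DW^1$ gives

$$
|Av|\le C\delta\quad\text{on }\mathbb B_5.\tag{4.9}
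$$

By convolution and the symmetry of derivatives,

$$
|\partial_vD^2W^3|\le C\delta\ \text{ on }\mathbb B_4,\qquad|\partial_vD^2W^4|\le C\delta\ \text{ on }\mathbb B_3.\tag{4.10}
$$

Since $N_\delta(A)[v,v]\le\delta|v|^2+|Av||v|$, (4.9) also gives $\bar N[v,v]\le C\delta$. By (4.6), the vector $w=Q^{-1}v$ satisfies $|w|\le C$.

Second, let $|e|\le1$. By (4.6), $\bar N[Qe,Qe]\le6\delta$. For both outcomes, (4.3) and Cauchy–Schwarz yield
$$\big\langle|(A'-A)[Qe,Qe]|\big\rangle\le C\eta\delta\,(\delta+\eta^2\delta^2)^{1/2}\le C\eta\delta^{3/2}.$$
Lemma 4.4 with $f=A[Qe,Qe]$ gives $|T[v,Qe,Qe]|\le C\delta^{3/2}$ on $\mathbb B_3$. By polarization and $Qw=v$,
$$|F_iw|=|T[v,Q\cdot,Qe_i]|\le C\delta^{3/2}\quad\text{on }\mathbb B_3.$$

Third, the last bound implies $N_{\delta^{3/2}}(F_i)[w,w]\le C\delta^{3/2}$ on $\mathbb B_3$. Using (4.3) with parameter $\delta^{3/2}$, we obtain for both outcomes
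$$\int_{\mathbb B_3}|(F_i'-F_i)[w,w]|\le C\eta\delta\,(\delta^{3/2}+\eta^2\delta^2)^{1/2}\le C\eta\delta^{7/4}.$$
Now $\sum_iw_iF_i[w,w]=T[v,v,v]$. Lemma 4.4 with $f=T[v,v,v]$ therefore gives $|\partial_v^4W^4|\le C\delta^{7/4}$ on $\mathbb B_1$. Together with (4.10) and $\varepsilon\le\delta$, this proves (4.8) with $a=7/4$.

Finally, let $p=1$ and $f=\partial_v^2W^3$. By (H3.b),
$$\theta(\mathbb E_nf'-f)=\tfrac12\nabla_v^2f(\cdot+c)+f(\cdot+c)-f.$$
The last term of $\Gamma_n$ bounds the $L^1(\mathbb B_3)$ norm of the left side by $C\eta^2\delta^2$. By (4.10), $|f(\cdot+c)-f|\le C|c|\delta\le C\eta^2\delta^2$ on $\mathbb B_3$. Lemma 4.4 with $r=2$ gives $|\partial_v^4W^4|\le C\delta^2$ on $\mathbb B_1$. This proves (4.8) with $a=2$. ∎

## 5. Error estimates

### 5.1. Comparison of two time steps

We first study a problem with a short random horizon. Let $G:\mathbb R^d\to\mathbb R$ and $\Phi:\mathbb R^{d+1}\to\mathbb R$ be bounded and continuous, and let $\mu>0$. Let $\nu$ be an independent integer time with $\mathbb P(\nu\ge n)=(1+\mu h)^{-n}$ for $n\ge0$. For the chain (3.1) and $y\ge G(x)$, put

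$$
R_h\Phi(x,y)=\inf_u\mathbb E\,\Phi\Big(X_\nu,\ y\vee\max_{n\le\nu}G(X_n)\Big).
$$

This is the unique bounded solution on $\{y\ge G(x)\}$ of

$$
(1+\mu h)w(x,y)=\mu h\,\Phi(x,y)+\min_u\mathbb E\,w(X_1,y\vee G(X_1)).\tag{5.1}
$$

**Proposition 5.1.** *Assume (H1) and let $0<\alpha<\alpha_p$. There are $\mu,C,k_0>0$, depending only on $d,p,C_0,\alpha$, with the following property. Let $G$ be bounded and $1$-Lipschitz. Let $\Phi$ be bounded, $1$-Lipschitz in each of $x$ and $y$, and nondecreasing in $y$. Then, for $k\le k_0$ and $y\ge G(x)$,*
$$|R_k\Phi-R_{2k}\Phi|(x,y)\le C(1+|x|)k^\alpha.$$

*Proof.* In Steps 1–4 we assume $|b|+|\sigma|\le2C_0$ and prove the bound $C\varepsilon\ell$, for any sufficiently large fixed $\mu$. We use the notation of Section 4, with $\pi=(1+\mu k)^{-1}$.

*Step 1: a problem with two kinds of steps.* For $\theta\in\{1,2\}$, define the random increment

$$
S^\theta(x,u)=\begin{cases}\theta k\,b(x,u)+\sqrt{\theta k}\,\sigma(x,u)\xi&\text{with probability }1/\theta,\\0&\text{otherwise.}\end{cases}
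$$

Fix $\theta^*\in\{1,2\}$ and call the other value $\theta^\circ$. For $\kappa>0$, introduce the running cost
$$L^\theta_\kappa(x,y)=(1-\pi)\Phi(x,y)+\kappa k\mathbf 1_{\{\theta=\theta^*\}}.$$
Let $w_\kappa$ and $\tilde w_\kappa$ be the bounded continuous solutions on $\mathbb R^{d+1}$ of

$$
w_\kappa(x,y)=\min_{u,\theta}\big\{L_\kappa^\theta(x,y)+\pi\mathbb E\,w_\kappa(x',y\vee G(x'))\big\},\tag{5.2}
$$

$$
\tilde w_\kappa(x,y)=\min_{u,\theta,\,|e|\le8\varepsilon}\big\{L_\kappa^\theta(x,y)+\pi\mathbb E\,\tilde w_\kappa\big(x'',y\vee(G(x'')-9\varepsilon)\big)\big\},\tag{5.3}
$$

where $x'=x+S^\theta(x,u)$ and $x''=x+S^\theta(x-e,u)$. Both are value functions of discounted control problems. If only one value of $\theta$ is allowed, then on $\{y\ge G(x)\}$ equation (5.2) reduces to (5.1) with $h=\theta k$.

Consider two chains with the same $u_n,\theta_n$ and noise, and with shifts $e_n,\tilde e_n$. Doob's and Gronwall's inequalities give
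$$\mathbb E\max_{j\le n}|X_j-\tilde X_j|^2\le Ce^{Cnk}\Big(|X_0-\tilde X_0|^2+\sup_j\|e_j-\tilde e_j\|_\infty^2\Big),$$
with $C$ independent of $\mu$. The penalties paid by the two chains are equal. For large $\mu$ it follows that, uniformly in $\kappa$, both value functions are $C$-Lipschitz in $x$ and

$$
|w_\kappa-\tilde w_\kappa|\le C\varepsilon.\tag{5.4}
$$

Both functions are also $1$-Lipschitz and nondecreasing in $y$.

*Step 2: verification of (H3).* Fix $(x,y)$ with $y\ge G(x)$. Let $(X_n,Y_n,u_n,\theta_n)$ be the trajectory from $(x,y)$ generated by a Borel minimizer in (5.2). Put

$$
W_n(z)=\varepsilon^{-1}\tilde w_\kappa(X_n+\varepsilon z,Y_n),\qquad\zeta_n=(X_{n+1}-X_n)/\varepsilon.
$$

Then (H3.a) and (H3.b) hold, with $c_n=\theta_n\eta^2\varepsilon\,b(X_n,u_n)$ and $v_{n,l}=\sqrt{p\theta_n}\,\sigma_l(X_n,u_n)$, where $\sigma_l$ is the $l$-th column of $\sigma$. For $z\in\mathbb B_8$ and $\theta\in\{1,2\}$, define

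$$
\begin{aligned}
s_n^\theta(z)&=L^\theta_\kappa(X_n+\varepsilon z,Y_n)+\pi\varepsilon\,\mathbb E_nW_n\big(z+S^\theta(X_n,u_n)/\varepsilon\big)-\varepsilon W_n(z),\\
r_n(z)&=\varepsilon\big(W_{n+1}(z)-W_n(z+\zeta_n)\big).
\end{aligned}
$$

Since $|S^\theta|\le C\sqrt k\le\varepsilon$, we have $G(X_n+\varepsilon z+S^\theta)-9\varepsilon\le G(X_n)\le Y_n$. Taking $e=\varepsilon z$ in (5.3) shows that $s_n^\theta(z)\ge0$ for both values of $\theta$. Monotonicity in $y$ gives $r_n(z)\ge0$.

Write $s_n=s_n^{\theta_n}$. Telescoping, the optimality of the trajectory and (5.4) give

$$
\mathbf m\big(s_n(z)+\pi r_n(z)\big)=\mathbf m\big(L_\kappa^{\theta_n}(X_n+\varepsilon z,Y_n)\big)-\tilde w_\kappa(x+\varepsilon z,y)\le C\varepsilon.\tag{5.5}
$$

Let $\mathcal K=D^i\psi_j$ with $i,j\in\{1,2,3\}$, and let $z\in\mathbb B_{8-j}$. Put $Z_n=\mathcal K*W_n(z)$ and $Z_n'=\mathcal K*W_n(z+\zeta_n)$. These are bounded by $C$.

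Since $\int\mathcal K=0$, convolution with $\mathcal K$ removes the penalty from $s_n$. It maps the term $(1-\pi)\Phi(X_n+\varepsilon\cdot,Y_n)$ to $O(k\varepsilon)$. Therefore
$$|\mathbb E_nZ_n'-Z_n|\le\varepsilon^{-1}(|\mathcal K|*s_n)(z)+Ck,\qquad|Z_{n+1}-Z_n'|\le\varepsilon^{-1}(|\mathcal K|*r_n)(z).$$
By (5.5), (H3.c) holds with $K$ independent of $\kappa$, $k$ and $(x,y)$.

*Step 3: the total penalty is small.* Let $f=W_n^4$, and let $c,v$ correspond to either value of $\theta$. Taylor's formula gives

$$
\tfrac12\big(f(c+\eta v)+f(c-\eta v)\big)=f(0)+Df(0)\cdot c+\tfrac12\eta^2\partial_v^2f(0)+O\big(\eta^4(\varepsilon^2+\Xi_n)\big).
$$

Indeed, the remainders are bounded by multiples of $|c|^2$, $\eta^2|c|\sup_{\mathbb B_1}|\partial_vD^2f|$ and $\eta^4\sup_{\mathbb B_1}|\partial_v^4f|$. The vectors $v$ for the two values of $\theta$ differ only by a factor $\sqrt2$. Averaging over the outcomes, we find

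$$
\mathbb E_nf(S^\theta/\varepsilon)=f(0)+\eta^2\Big(\varepsilon\,b\cdot Df(0)+\tfrac12\operatorname{Tr}[\sigma\sigma^TD^2f(0)]\Big)+O\big(\eta^4(\varepsilon^2+\Xi_n)\big).
$$

The main term does not depend on $\theta$. Since $s_n^{\theta^\circ}\ge0$, on the event $\{\theta_n=\theta^*\}$ we have
$$(\psi_4*s_n)(0)\ge\big(\psi_4*(s_n^{\theta^*}-s_n^{\theta^\circ})\big)(0)\ge\kappa k-C\varepsilon\eta^4(\varepsilon^2+\Xi_n).$$
Now (5.5), (4.1) and Proposition 4.1 give

$$
\kappa k\,\mathbf m\big(\mathbf 1_{\{\theta_n=\theta^*\}}\big)\le C\varepsilon\big(1+\eta^2+\ell^3k\,\varepsilon^{a-4}\big)\le C\varepsilon.\tag{5.6}
$$

The last inequality holds because $\alpha<\alpha_p=1/(4-a)$.

*Step 4: raising the penalty.* Use the same control in the problem with penalty $2\kappa$. By (5.6),
$$w_{2\kappa}\le w_\kappa+C\varepsilon\quad\text{on }\{y\ge G(x)\}.$$
For $\kappa=\varepsilon$, using only steps of kind $\theta^*$ gives $w_\varepsilon\le R_{\theta^*k}\Phi+C\varepsilon$.

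On $\{y\ge G(x)\}$, every expectation in (5.2) lies within $C\sqrt k$ of $w_\kappa(x,y)$. Hence $\theta^*$ is never optimal when $\kappa\ge1/k$, and then $w_\kappa=R_{\theta^\circ k}\Phi$ on this set.

Passing from $\kappa=\varepsilon$ to $\kappa\ge1/k$ takes $O(\ell)$ doublings. Thus $R_{\theta^\circ k}\Phi\le R_{\theta^*k}\Phi+C\varepsilon\ell$. Exchanging $\theta^*$ and $\theta^\circ$ gives

$$
|R_k\Phi-R_{2k}\Phi|\le Ck^\alpha\log(1/k).\tag{5.7}
$$

*Step 5: unbounded coefficients.* Put $s=(\alpha_p-\alpha)/3$ and $r=(1+|x|)k^{-s}$. Compose $b$ and $\sigma$ with the projection onto $\mathbb B_r$, and denote the resulting chain by $X^r$.

After dividing $x,y,G,\Phi$ by $r$, the truncated problem has coefficients bounded by $2C_0$ and the same Lipschitz constants. Apply (5.7) with exponent $\alpha+2s$. For the truncated problem, the two values then differ by at most $Crk^{\alpha+2s}\ell\le C(1+|x|)k^\alpha$.

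Choose $q\ge2$ with $s(q-1)\ge1/2$. For $h\in\{k,2k\}$, Burkholder's and Gronwall's inequalities give
$$\mathbb E\max_{j\le n}(|X_j|\vee|X_j^r|)^q\le C_qe^{C_qnh}(1+|x|)^q.$$
For large $\mu$, the variable $M=\max_{j\le\nu}(|X_j|\vee|X_j^r|)$ therefore satisfies $\mathbb EM^q\le C(1+|x|)^q$. The two chains agree up to time $\nu$ on $\{M\le r\}$. So truncation changes the cost of any control by at most
$$4\,\mathbb E[M\mathbf 1_{\{M>r\}}]\le C(1+|x|)^qr^{1-q}\le C(1+|x|)\sqrt k.$$
This completes the proof. ∎

### 5.2. Semi-discretization

**Proposition 5.2.** *Under the assumptions of Theorem 2.2, if $y>0$ and $y\ge g(x)$, then*
$$|V^h(x,y)-\vartheta(x,y)|\le C(1+|x|)\,\omega(y)\,h^\alpha.$$

*Proof.* For $t\ge0$, put
$$\Theta_h(t,x,y)=\inf_u\mathbb E\Big[y\vee\sup_ne^{-\lambda(t+nh)}g(X_n)\Big].$$
Since $\sup_n|\beta^n-e^{-\lambda nh}|\le Ch$, Lemma 3.1 gives

$$
|V^h-\Theta_h(0,\cdot,\cdot)|\le Ch.\tag{5.8}
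$$

Regard $(t,x)$ as a state in $\mathbb R^{d+1}$, where $t$ has drift $1$ and no noise. Take $G(t,x)=e^{-\lambda t^+}g(x)$, and define $R_h$ with the $\mu$ that Proposition 5.1 provides for these dynamics. Dynamic programming gives $R_h\Theta_h=\Theta_h$ on the set
$$\mathcal O=\{t\ge0,\ y>0,\ y\ge G(t,x)\}.$$
We claim that on $\mathcal O$,

$$
|R_k\Theta_{2k}-\Theta_{2k}|(t,x,y)\le Ck^\alpha\omega(y)e^{-\Lambda t}(1+|x|).\tag{5.9}
$$

Each side of (5.9) is a function $f$ with $f(t,x,y)=e^{-\lambda t}f(0,x,e^{\lambda t}y)$, so we may take $t=0$. The left side then vanishes if $y\ge M_g$.

If $y<M_g$, the running maximum stays in $[y,M_g]$. We may therefore replace $\Theta_{2k}$ by
$$\Phi(t',x',y')=\Theta_{2k}\big((t')^+,x',(y'\vee y)\wedge M_g\big).$$
This function is bounded, nondecreasing and $1$-Lipschitz in $y'$, and $\lambda M_g$-Lipschitz in $t'$. By Lemma 3.2 with $r=0$, it is $C\omega(y)$-Lipschitz in $x'$. Since $\omega(y)\ge1$, both $G$ and $\Phi$ are $L$-Lipschitz in $(t',x')$, with $L=C\omega(y)$. Proposition 5.1, applied to $G/L$ and $\Phi(\cdot,\cdot,L\,\cdot)/L$, proves (5.9).

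Next choose $\Lambda_1\in(\Lambda_0,\Lambda)$. Taking $x'=0$ in (2.1) gives $x\cdot b+\frac12|\sigma|^2\le\Lambda_0|x|^2+C(1+|x|)$. For a large constant $K_1$, one step of length $k$ thus satisfies
$$\mathbb E(K_1+|X_1|^2)\le e^{2\Lambda_1k}(K_1+|x|^2).$$
Put $\Psi(t,x)=e^{-\Lambda t}(K_1+|x|^2)^{1/2}$ and $c=\min\{\lambda,\Lambda-\Lambda_1\}$. As $k\to0$, $\mathbb Ee^{-ck\nu}\to\mu/(\mu+c)$. Hence there is $q<1$, independent of $k$ and of the control, such that

$$
\mathbb E\,\Psi(t+k\nu,X_\nu)\le q\Psi(t,x),\qquad\mathbb Ee^{-\lambda k\nu}\le q.\tag{5.10}
$$

On $\mathcal O$, the difference $\Delta=|\Theta_k-\Theta_{2k}|$ is at most $M_ge^{-\lambda t}$. By (5.9) and $R_k\Theta_k=\Theta_k$,
$$\Delta(t,x,y)\le\sup_u\mathbb E\,\Delta(t+k\nu,X_\nu,Y_\nu)+Ck^\alpha\omega(y)\Psi(t,x),$$
where $Y_\nu\ge y$ is the running maximum. Since $\omega$ is nonincreasing, induction using (5.10) gives, for every $j$,
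$$\Delta\le M_gq^je^{-\lambda t}+C(1-q)^{-1}k^\alpha\omega(y)\Psi.$$
Letting $j\to\infty$, we obtain $|\Theta_k-\Theta_{2k}|(0,x,y)\le C(1+|x|)\omega(y)k^\alpha$.

For $y\le M_g$, sum this bound over $k=h/2,h/4,\dots$, and use (5.8) and Proposition 2.1. For $y>M_g$, both $V^h$ and $\vartheta$ equal $y$. ∎

### 5.3. Full discretization

*Proof of Theorem 2.2.* Let $(x,y)\in\overline D$ and $y'=y\vee\mathcal E^\gamma$. Since $\mathcal E\le C$, we have $\omega(y')\ge1/C$. For every $A\ge0$,

$$
0\le y'\vee A-y\vee A\le y'-y^+\le C\omega(y')\mathcal E.\tag{5.11}
$$

All the discounted suprema above are nonnegative, because their terms tend to zero. Thus (5.11) and Proposition 5.2 at $(x,y')$ give

$$
|V^h-\vartheta|(x,y)\le C(1+|x|)\omega(y')\mathcal E.\tag{5.12}
$$

With $\mathcal E=h^\alpha$, this is the assertion for $V^h$.

Now let $(x,y)$ be a node. Run (3.1) and (3.2) with the same control, and put $M_n=\sum_{j=1}^n\beta^j\chi_j'$. By induction,
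$$\beta^n\hat y_n-M_n=y\vee\max_{j\le n}\big(\beta^jg_\rho(\hat X_j)-M_j\big).$$
Consequently,
$$\Big|\beta^n\hat y_n-y\vee\max_{j\le n}\beta^jg(\hat X_j)\Big|\le\Delta y+2\sup_j|M_j|.$$
By (3.3) and Doob's inequality, the right side has expectation at most $C\min\{\Delta y/\sqrt h,\sqrt{\Delta y}\}$.

By (5.11) and Lemma 3.2 at level $y'$, replacing $\hat X$ by $X$ changes $\mathbb E[y\vee\sup_j\beta^jg(\hat X_j)]$ by at most $C\omega(y')\mathcal E$. These bounds are uniform in the control. Lemma 3.1 therefore gives $|V^{h,\rho}-V^h|(x,y)\le C\omega(y')\mathcal E$. Together with (5.12), this proves (2.3). ∎

## 6. Lower bounds

The constant in Theorem 2.2 is uniform over all data with given structural constants. The following examples limit any estimate with this uniformity. They depend on the discretization parameters, but their structural constants do not.

**Proposition 6.1.** *Fix $p\ge1$ and $\lambda,\Lambda_0>0$. In each statement below, for every small $h$, there is an uncontrolled problem in dimension $d=2$ that satisfies (H1), (H2), (2.1) and the stated inequality. The constants $C_0,L_g,M_g$ and $c>0$ do not depend on $h$ or on the grid.*

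(i) *$\vartheta(0,0)-V^h(0,0)\ge c\sqrt h$.*

(ii) *Fix $\gamma\in(0,1]$ with $\gamma\Lambda_0>\lambda$. For each $y\in[0,c]$ there is $x$, with $|x|\le1$ and $(x,y)\in\overline D$, such that*
$$\vartheta(x,y)-V^h(x,y)\ge c\sqrt h\,(y\vee h^{\gamma/2})^{1-1/\gamma}.$$

(iii) *Given a grid with $\Delta x_1\le\Delta x_2\le\sqrt h$ and $\sqrt{ph}\in\Delta x_1\mathbb N$,*
$$V^{h,\rho}(0,0)-\vartheta(0,0)\ge c|\Delta x|/\sqrt h.$$

*Proof.* Take $\Lambda'=\Lambda_0/2$ in (i) and $\Lambda'=\lambda/\gamma$ in (ii). Put $f(s)=(\Lambda_0-\Lambda')\operatorname{dist}(s,\sqrt{ph}\,\mathbb Z)$, and consider
$$dX^{(1)}=dB_1,\qquad dX^{(2)}=\big(\Lambda'X^{(2)}+f(X^{(1)})\big)dt,\qquad g(x)=x_2^+\wedge1.$$
Condition (2.1) holds. Start at $(0,x_2)$ with $x_2\ge0$.

The first coordinate of the chain stays in the zero set of $f$, so its second coordinate is $x_2(1+\Lambda'h)^n$. For the diffusion and $t\ge1$,
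$$X^{(2)}(t)\ge e^{\Lambda't}(x_2+I),\qquad I=\int_0^1e^{-\Lambda's}f(B_1(s))\,ds.$$
Here $0<I\le C\sqrt h$ almost surely. Moreover $\mathbb EI\ge c\sqrt h$, because the density of $B_1(s)$ is bounded below on $[-1,1]$ for $s\in[1/2,1]$.

For (i), take $x_2=0$. Then $V^h(0,0)=0$, while $\vartheta(0,0)\ge e^{-\lambda}\mathbb EI$.

For (ii), take $x_2=y^{1/\gamma}$. Since $s\wedge1\le s^\gamma$ for $s\ge0$, Lemma 3.1 gives $V^h(x,y)=y$. For small $c$ and $h$, the time $t=-\log(x_2+I)/\Lambda'$ is at least $1$. The discounted cost of the diffusion at that time is $(x_2+I)^\gamma$. By concavity,
$$\vartheta(x,y)-y\ge\mathbb E(x_2+I)^\gamma-x_2^\gamma\ge\gamma\,(x_2+C\sqrt h)^{\gamma-1}\,\mathbb EI,$$
which proves (ii).

For (iii), put $r=\Delta x_2/(2\sqrt{ph})$. Let $b=0$, let $\sigma$ have first column $(1,r)^T$ and all other columns zero, and let $g(x)=|x_2-rx_1|\wedge1$. Then $\vartheta(0,0)=0$.

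Every nonzero move in (3.2) ends at the midpoint of a grid edge before rounding. Hence $\hat X_n^{(2)}-r\hat X_n^{(1)}$ is a random walk with steps $\pm\Delta x_2/2$, each of probability $1/(2p)$, and zero otherwise. At $n=\lfloor1/h\rfloor$, the central limit theorem gives $\mathbb Eg(\hat X_n)\ge c\,\Delta x_2/\sqrt h$. Finally, $\beta^n\hat y_n$ is a submartingale that dominates $\beta^ng(\hat X_n)$, so Lemma 3.1 proves (iii). ∎

## 7. Conclusions

Under the assumptions of [13], we have bounded the error of the SL scheme for every positive discount factor. For the semi-discrete scheme, take $d\ge2$ and $\Lambda_0>0$. Consider the supremum of the orders that hold on bounded subsets of $\overline D$, with constants depending only on the subset and on the structural constants. By Theorem 2.2 and Proposition 6.1, this supremum equals $\frac12\min\{1,\lambda/\Lambda_0\}$ when $p=1$.

For $p\ge2$, it lies between $\frac49\min\{1,\lambda/\Lambda_0\}$ and $\frac12\min\{1,\lambda/\Lambda_0\}$, and its exact value remains open. The proof uses the form of the SL increments, and we claim no rate for the general monotone schemes of [13].
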